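# Stepwise regression from a correlation index: sublinear algorithms and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index over $N$ candidate variables can find those correlated with a target without scanning the collection. Stepwise regression needs partial correlations, which change with the model and can be large for variables almost collinear with it. We show that one index suffices to compute $k$ steps exactly, under arbitrary collinearity, in time $2^{O(k^2)}T^{1-\rho}N^{\rho+o(1)}$, up to polynomial factors in the number of observations. Here $T$ counts the variables that come close to winning some step. The exponent $\rho$ is that of ordinary approximate near neighbor search and does not depend on $k$. Under the Strong Exponential Time Hypothesis, no index built in polynomial time achieves $2^{o(k^2)}N^{1-\gamma}$ for a fixed $\gamma>0$, even if every step has a clear winner. For such targets the number of steps an index can follow is therefore of order $\sqrt{\log N}$. For fixed $k$ we also remove the dependence on $T$, provided a step may be approximate and may add a polylogarithmic block of variables, and the current model carries a very small ridge penalty.

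**Keywords:** stepwise feature selection, spatial indexing, collinearity, fine-grained complexity

## 1 Introduction

Public data collections contain millions of variables that can be linked to a given target. An analyst would like to select a few of them in much less time than it takes to read them all.

Żogała-Siudem and Jaroszewicz [19] proposed to index the collection once and to run stepwise regression [7] through range queries (see also [20]). Their method is exact but has no sublinear bound. At step $k$ it retrieves every variable whose correlation with the residual, or with a variable of the orthogonalized model, exceeds a threshold of at most $1/\sqrt k$. This may be the whole collection even when the winner is obvious.

This paper asks when an index can provably replace the scan. Call a variable a *rival* if at some step it performs almost as well as the winner. We prove three results.

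1. The exact stepwise path can be computed while retrieving only rivals. The query exponent is that of near neighbor search, the overhead is $2^{O(k^2)}$, and no condition on collinearity is needed (Theorem 1).
2. Under the Strong Exponential Time Hypothesis (SETH), the order $k^2$ is optimal for indices built in polynomial time, even when the winners are the only rivals (Theorem 2).
3. For fixed $k$ and any number of rivals, the best single variable can be approximately matched by a block of $O(\log^3N\log(2/\lambda))$ variables, at the same query exponent. Here $\lambda^2$ is a ridge penalty on the current model (Theorem 3).

Near neighbor indices have been used for greedy methods that need only the correlation with the residual [6, 8]. For partial correlations, the closest guarantee is due to Har-Peled, Indyk and Mahabadi [10]. They index the variables after projecting out a fixed model, so covering $k$ steps takes about $N^{k-1}$ indices. For the related search near a $k$-dimensional flat, Mulzer et al. [12] obtain an exponent close to $k/(k+1-\rho)$, which tends to one. To our knowledge, no earlier index for stepwise regression on collinear data has space and query exponents that are both nontrivial and independent of $k$.

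We use the following notation. The collection $\mathcal X$ consists of $N$ vectors in $\mathbb R^n$. They and the target $y$ are centered and have unit norm, so inner products are correlations. Logarithms are binary, and $O^*(\cdot)$ hides factors $n^{O(1)}N^{o(1)}$. Upper bounds count arithmetic operations, and their constants may depend on the fixed parameters $c,\varepsilon,\rho,\nu$ below. Queries are chosen independently of the randomness of the index.

## 2 Finding nearby variables. Approximate indexing

Fix $c\ge1$. We use two kinds of query, each with a center $q$ and a radius $R$. Neither returns a variable farther than $cR$ from $q$. A *near query* must return some variable if there is one within distance $R$. A *range query* must return all variables within distance $R$. For $c=1$ this is the correlation range query of [19].

Let $c>1$, $\rho\in[0,1]$ and $\nu\ge0$ satisfy

$$c^2\sqrt\rho+(c^2-1)\sqrt\nu>\sqrt{2c^2-1}.\tag{1}$$

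For a fixed radius, Andoni et al. [1] construct in polynomial time an index of size $O^*(N^{1+\nu})$ that answers a near query in time $O^*(N^\rho)$ with constant success probability. For example, $c=2$ and almost linear size allow any $\rho>7/16$.

Since (1) is strict, radii can be rounded up to a geometric scale, so $O(\log N)$ copies serve all radii in a polynomial range. Repetition reduces the failure probability to any inverse polynomial.

Range queries follow in the usual way. Place the variables at the leaves of a balanced binary tree, index every node, and descend wherever the near query returns something. If at most $T\ge1$ variables lie within $cR$, we visit at most $\min(2^i,2T)$ nodes at depth $i$. The cost is

$$O^*\Big(\sum_i\min(2^i,2T)(N/2^i)^\rho\Big)=O^*(T^{1-\rho}N^\rho).\tag{2}$$

## 3 Stepwise regression and its rivals

Suppose $x_1,\dots,x_j$ are in the model. Let $\mathbf P_j$ project onto the orthogonal complement of their span, and let $r_j=\mathbf P_jy$. The procedure ends if $r_j=0$. Otherwise, adding $x$ multiplies the norm of the residual by

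$$s_j(x)=\operatorname{dist}\big(r_j/\|r_j\|,\ \operatorname{span}(\mathbf P_jx)\big).$$

This is the sine of the angle between the lines through $r_j$ and $\mathbf P_jx$, or $1$ if $\mathbf P_jx=0$. The absolute *partial correlation* of $x$ is $\sqrt{1-s_j(x)^2}$. Forward stepwise regression chooses $x_{j+1}$ to attain $s_j^*=\min_xs_j(x)$, breaking ties by a fixed order.

Stagewise regression maximizes $|\langle x,r_j\rangle|$ instead, which is a nearest neighbor problem. The two rules can differ greatly. If $x$ is proportional to $x_1+\delta v$, its correlation with $r_1$ tends to zero with $\delta$, while its partial correlation remains that of $v$.

**Definition.** Fix $c\ge1$ and $\varepsilon\in(0,1)$. A variable $x$ is a *rival* if $s_j(x)\le c\,s_j^*+\varepsilon$ for some $j<k$. We write $T$ for the number of rivals, winners included.

Rivals play the role of the points within distance $cR$ in (2). If some step is so weak that $c\,s_j^*+\varepsilon\ge1$, then $T=N$ and Theorem 1 gives no gain.

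## 4 Exact stepwise selection based on one index

The main observation is that a variable can approach the span of the model quickly only by being almost parallel to a winner. But then it almost won that step. We therefore keep all near winners in a pool and evaluate them directly from then on. Every other variable stays at distance at least $\eta^j$ from the model after $j$ steps, where

$$\eta=\varepsilon/(3c).$$

To search among those variables we use a grid. Take an orthonormal basis of the current $j$-dimensional model and append the normalized residual. For $\delta\in(0,1]$, let $G(\delta)$ consist of the vectors whose $j+1$ coordinates in this basis are multiples of $\eta\delta/(j+1)$ of absolute value at most $2/\eta$, with the last coordinate positive. Denote that coordinate of $q$ by $\ell(q)$. Then

$$|G(\delta)|\le\big(5(j+1)/(\eta^2\delta)\big)^{j+1}.\tag{3}$$

**Algorithm: Stepwise with a pool of rivals**

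1. Set $\mathcal C\leftarrow\emptyset$. For $j=0,\dots,k-1$ perform lines 2 and 3.
2. For $\sigma=\eta,2\eta,3\eta,\dots$, unless $\mathcal C=\mathcal X$:
   - If $c(\sigma+\eta)\ge1$, set $\mathcal C\leftarrow\mathcal X$ and go to 3.
   - For each $q\in G(\eta^j)$, make range queries at $q$ and $-q$ with radius $(\sigma+\eta)\ell(q)$. Add the results to $\mathcal C$.
   - If $\min_{x\in\mathcal C}s_j(x)\le\sigma-\eta$, go to 3.
3. Add to the model the minimizer $x_{j+1}$ of $s_j$ over $\mathcal C$.

*Fig. 1. The exact algorithm. The pool is never emptied.*

**Theorem 1.** *Fix $c\ge1$ and $\varepsilon\in(0,1)$. For every collection and target, the algorithm in Figure 1 returns the first $k$ steps of stepwise regression. It makes $2^{O(k^2)}$ range queries, and every variable it retrieves is a rival.*

*Consequently, under (1) there is an index of size $O^*(N^{1+\nu})$, built in polynomial time without knowledge of $y$ or $k$, that with probability at least $1-1/N$ returns the exact path in time*

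$$2^{O(k^2)}\cdot O^*(T^{1-\rho}N^\rho).$$

The proof is in Appendix A. For $k=o(\sqrt{\log N})$ the overhead is $N^{o(1)}$. If also $\rho<1$, the time is polynomially sublinear in $N$ whenever the rivals form a polynomially small fraction of the collection.

## 5 The limits of indexing

The factor $2^{O(k^2)}$ may look like an artifact of the grid. The next theorem shows that it is inherent. We assume SETH for randomized algorithms. The hard inputs are rational numbers with polylogarithmically many bits, given before normalization.

**Theorem 2.** *Assume SETH. For all $\gamma,\varepsilon\in(0,1)$ and $A\ge1$ there is a constant $C$ such that no index built in time $(nN)^A$ solves either problem below in time $n^AN^{1-\gamma}$ with probability $2/3$.*

*(a) Given $y$ and $k\le C\sqrt{\log N}$, return the first $k$ steps of stepwise regression.*

*(b) Given $y$ and an arbitrary model of at most $C$ variables from the collection, return the next step.*

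*This holds even under the promise that, in each requested step, one variable has partial correlation at least $1-\varepsilon$ and all others have at most $\varepsilon$.*

The proof is in Appendix B. With a small enough $\varepsilon$ in the promise, $T=k$. So the factor $2^{O(k^2)}$ in Theorem 1 cannot be replaced by $2^{o(k^2)}$ when $\rho<1$. The promise also leaves no choice to an approximate stepwise procedure, which is therefore subject to the same bound. In contrast, stagewise regression with clear winners needs only two near queries per step, however long the path.

Part (b) shows that Theorem 1 depends on the model having been produced greedily. It is a regression form of the hardness of point-hyperplane incidence [5, 14, 18]. The new content is part (a), where the procedure must build the hard model itself while no other variable comes close to winning.

## 6 Adding blocks of variables

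Many rivals and arbitrary models can both be handled if a step may add several variables. Let $\mathbf Z$ have $k$ unit columns, not necessarily from $\mathcal X$, and let $\lambda\in(0,1]$. For $B\subseteq\mathcal X$ define

$$E(B)=\min_{\beta,\beta'}\big(\|y-\mathbf Z\beta-\mathbf X_B\beta'\|^2+\lambda^2\|\beta\|^2\big)^{1/2},$$

where $\mathbf X_B$ has the variables of $B$ as columns.

**Theorem 3.** *Fix $k\ge1$, $\varepsilon\in(0,1)$ and parameters satisfying (1). For every collection and every $\lambda\in(0,1]$ there is an index of size $O^*(N^{1+\nu})$, built in polynomial time, with the following property. Given any $y$ and $\mathbf Z$, it returns in expected time $O^*(N^\rho)$ a set $B$ of $O(\log^3N\log(2/\lambda))$ variables such that, with probability at least $1-1/N$,*

$$E(B)\le c\min_{x\in\mathcal X}E(\{x\})+\varepsilon E(\emptyset).$$

*The size and time bounds also hide factors polynomial in $\log(2/\lambda)$.*

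The proof is in Appendix C. The block remains polylogarithmic even for $\lambda=2^{-\operatorname{polylog}N}$. Since $\mathbf Z$ is arbitrary, the fitted combination of $B$ can serve as one new column in the next step, using an independent copy of the index.

## 7 Conclusions

When few variables come close to winning, one index follows stepwise regression exactly for $o(\sqrt{\log N})$ steps at the exponent of near neighbor search, whatever the collinearity. Under SETH, no index built in polynomial time keeps a polynomial speedup for $\omega(\sqrt{\log N})$ steps.

These results are asymptotic, and the grids are too large for direct practical use. It remains open whether, for fixed $k$ and many rivals, some approximate path adding one variable per step can be found with space and query exponents independent of $k$.

## A Proof of Theorem 1

We need two lemmas.

**Lemma 1.** $\|\mathbf P_{j+1}x\|\ge(s_j(x)-s_j^*)\,\|\mathbf P_jx\|$ *for every $x$.*

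*Proof.* We may assume $\mathbf P_jx\ne0$ and $s_j^*<1$. The ratio $\|\mathbf P_{j+1}x\|/\|\mathbf P_jx\|$ is the sine of the angle between the lines through $\mathbf P_jx$ and $\mathbf P_jx_{j+1}$. The sine of the angle is a metric on lines. Apply its triangle inequality to these two lines and the line through $r_j$. ∎

**Lemma 2.** *Consider any model, with projection $\mathbf P$, normalized residual $r$ and score $s$. Let $x$ be a unit vector.*

*(i) If $\|\mathbf Px\|\ge\delta$ and $s(x)\le\sigma\le1-\eta$, then for some $q\in G(\delta)$ one of $\pm x$ is within $(\sigma+\eta)\ell(q)$ of $q$.*

*(ii) If one of $\pm x$ is within $R\,\ell(q)$ of some $q\in G(\delta)$, then $s(x)\le R$.*

*Proof.* (i) Choose the sign so that $\langle x,r\rangle\ge0$, and let $\theta$ be the angle between $\mathbf Px$ and $r$. Then $\cos\theta\ge\sqrt{1-\sigma^2}\ge\eta$. Put

$$\ell_0=\|\mathbf Px\|/\cos\theta\in[\delta,1/\eta],\qquad q_0=(x-\mathbf Px)+\ell_0r.$$

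We have $\|x-q_0\|=\ell_0\sin\theta\le\sigma\ell_0$. Round all coordinates of $q_0$ up to the grid. This gives $q\in G(\delta)$ with $\ell(q)\ge\ell_0$ and $\|q-q_0\|\le\eta\delta\le\eta\ell(q)$, which proves (i).

(ii) Applying $\mathbf P$ and dividing by $\ell(q)$ gives $\|\pm\mathbf Px/\ell(q)-r\|\le R$. ∎

*Proof (of Theorem 1).* We show by induction that after $j$ steps the model is correct and

$$\|\mathbf P_jx\|\ge\eta^j\quad\text{for all }x\notin\mathcal C.\tag{4}$$

This holds for $j=0$, and there is nothing to prove once $\mathcal C=\mathcal X$.

By (4) and Lemma 2(i), after level $\sigma$ the pool contains every $x$ with $s_j(x)\le\sigma$. The loop ends with $s_j^*\le\sigma-\eta$, so all minimizers are in the pool and line 3 is correct. Every $x\notin\mathcal C$ has $s_j(x)>s_j^*+\eta$, so Lemma 1 gives (4) for $j+1$.

Every level reached satisfies $\sigma<s_j^*+2\eta$, since otherwise the loop would have ended one level earlier. Hence

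$$c(\sigma+\eta)\le c\,s_j^*+\varepsilon.$$

By Lemma 2(ii), every variable within $c$ times the radius of a query is a rival. If the algorithm sets $\mathcal C=\mathcal X$, the left side is at least $1$, so all variables are rivals.

There are at most $1/\eta$ levels per step. By (3) with $\delta=\eta^j$, the total number of queries is $2^{O(k^2)}$.

It remains to implement the queries. If $k^2>\log N$, a full scan meets the time bound. Otherwise the radii lie in a polynomial range. The queries along the true path then belong to a set of polynomial size determined by $\mathcal X$ and $y$. By a union bound, all of them are answered correctly with probability at least $1-1/N$. Each costs at most (2), and evaluating the pool costs $T\operatorname{poly}(n,k)$. ∎

## B Proof of Theorem 2

SETH implies the following [11, 17]. For every $\gamma'>0$ there is $C_0$ such that no randomized algorithm decides in time $O(M^{2-\gamma'})$ whether two sets of $M$ vectors in $\{0,1\}^d$, with $d=\lceil C_0\log M\rceil$, contain an orthogonal pair, one vector from each.

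We need two lemmas. The first packs bits into integers at a constant rate. It combines the Chinese remainder packing of Williams and Chen [5, 18] with number field codes [9], which play the role that algebraic geometry codes play in [13]. The use of number fields to sharpen Chen's reduction is due to Saha, Xu and Ye [14]. We prove the form needed here from two classical facts.

- There is a constant $\Delta$ such that, for each power of two $D\ge2$, some totally real field of degree $D$ has discriminant at most $\Delta^D$ and the prime $2$ splits completely in it. This follows from the Golod–Shafarevich theorem with prescribed splitting (see [9, 16]), applied to a real quadratic field in which $2$ splits and many primes ramify.
- The covering radius of a lattice in $\mathbb R^D$, multiplied by the length of a shortest nonzero dual vector, is at most $D/2$ [3].

**Lemma 3.** *There is an absolute constant $A_0$ such that for all $g\ge2$ and $b\ge1$ there are maps $\varphi:\{0,1\}^b\to\mathbb Z$ and $\psi:\mathbb Z\to\mathbb Z$ with $|\varphi|\le g^{A_0b}$ and*

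$$\psi\Big(\sum_{i=1}^g\varphi(\alpha_i)\varphi(\beta_i)\Big)=\sum_{i=1}^g\langle\alpha_i,\beta_i\rangle$$

*for all $\alpha_i,\beta_i\in\{0,1\}^b$. For fixed $g$, both maps can be evaluated on $O(b)$-bit inputs in time $2^{o(b)}$.*

*Proof.* We first prove existence. Take a field as above with $b\le D\le2b$, and embed its ring of integers $\mathcal O$ in $\mathbb R^D$ by conjugates. The dual lattice is the inverse different. Its nonzero elements have absolute field norm at least $\Delta^{-D}$, hence length at least $\sqrt D/\Delta$ by the AM–GM inequality. So $\mathcal O$ has covering radius at most $\Delta\sqrt D/2$.

Let $F$ be a power of two with $g<F\le2g$. As rings, $\mathcal O/F\mathcal O\cong(\mathbb Z/F)^D$. Pad $\alpha$ with zeros and choose $a_\alpha\in\mathcal O$ with residue $\alpha$ and length at most $H_0=g\Delta\sqrt D$. Since $g<F$, the residue of $z=\sum_ia_{\alpha_i}a_{\beta_i}$ determines $\sum_i\langle\alpha_i,\beta_i\rangle$.

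Let $z\ne z'$ be two such sums. By Cauchy–Schwarz, the absolute values of the conjugates of $z-z'$ add up to at most $2g^3\Delta^2D$. Their product is at least $1$. Fix one embedding $\iota$ and apply AM–GM to the other $D-1$ conjugates. This gives

$$|\iota(z)-\iota(z')|\ge\zeta:=(4g^3\Delta^2)^{-D}.$$

Put $Q=5gH_0/\zeta$ and let $\varphi(\alpha)$ be the integer nearest to $Q\,\iota(a_\alpha)$. Then $\sum_i\varphi(\alpha_i)\varphi(\beta_i)$ is within $2gQH_0<Q^2\zeta/2$ of $Q^2\iota(z)$, so it determines $z$. Also $|\varphi|=g^{O(b)}$.

For computability, suppose we have maps for length $b'=\lceil\log b\rceil$ with bound $g^{A'b'}$, where $A'\ge1$. Split $b$ bits into $\lceil b/b'\rceil$ pieces. Assign them distinct primes between $X=2g^{2A'b'+1}$ and $X^3$, and combine their codes by the Chinese remainder theorem. A sum of $g$ products, reduced modulo a prime, determines the corresponding sum for that piece. This gives maps for length $b$ with bound $g^{O(A'b)}$ and polynomial overhead.

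Two applications reduce the length to $\log\log b+O(1)$. At that length exhaustive search finds the tables in time $b^{O(\log\log b)}$. ∎

The second lemma hides a vector so that it can be uncovered gradually. Fix a rational $\mu\in(0,\varepsilon/3]$.

**Lemma 4.** *For rational $0<\kappa\le\Lambda$ there are positive rationals $\omega_1,\dots,\omega_L$, with $L=O_\mu(1+\log(\Lambda/\kappa))$, such that*

$$\Lambda\le\mu\omega_1,\qquad\omega_l^2\le\mu^2\Big(\kappa^2+\sum_{i>l}\omega_i^2\Big)\quad(1\le l\le L).\tag{5}$$

*Proof.* Let $\theta=1+\mu^2/3$ and $\omega_l=\mu\kappa\theta^{L-l}$. Take the least $L$ for which the first inequality holds. Since $\theta^2-1\le\mu^2$, summing the geometric series gives $\kappa^2+\sum_{i>l}\omega_i^2\ge\kappa^2\theta^{2(L-l)}=\omega_l^2/\mu^2$. ∎

A *$(\kappa,\Lambda)$-ramp* is a vector $\sum_l\omega_lo_l$, where $o_1,\dots,o_L$ are new coordinate vectors.

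*Proof (of Theorem 2).* Suppose such an index exists. Take $C_0$ for $\gamma'=\gamma/(9A)$ and put $N=\lceil M^{1/(4A)}\rceil$, so that $d=\Theta(\log N)$.

**Isolating a solution.** Split the first set into $O(M/N)$ parts of size at most $N/2$. Subsample each part at the rates $2^{-i}$ for $0\le i\le\log N+2$. If a vector $\beta$ of the second set has an orthogonal partner, then with constant probability some subsample $S$ contains exactly one partner $\alpha^*$.

We build one index per subsample. Queries are aborted at their time limit and all answers are verified. It therefore suffices to find $\alpha^*$ in this situation.

**Passing to linear equations.** Pad the $d$ coordinates with zeros and divide them into $p$ groups, each of $g$ blocks of $b$ bits. Here $g$ is a large constant. For (a) take $b=\lceil\sqrt d\rceil$ and $p=\lceil b/g\rceil$. For (b) take $b=\lceil d/g\rceil$ and $p=1$. Put $m=p(g+1)$ and $H=\lceil g^{2A_0b+1}\rceil$.

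Encode $\alpha$ as $a(\alpha)\in\mathbb Z^m$ by listing, for each group, the values of $\varphi$ on its blocks followed by $1$. A *guess* is a vector $v$ of $p$ integers in $[-H,H]$ with all $\psi(v_i)=0$. Encode $(\beta,v)$ as $h\in\mathbb Z^m$ in the same way, but end group $i$ with $-v_i$. Let $I_i(\alpha)$ be the inner product of $a(\alpha)$ and $h$ within group $i$.

By Lemma 3, $\alpha\perp\beta$ if and only if some guess makes all $I_i(\alpha)$ vanish. The number of guesses is at most

$$(2H+1)^p=2^{O(d\log g/g)}\le N^{\gamma/2}$$

for large enough $g$. We make one query per guess. Consider the guess for which $\alpha^*$ satisfies all the equations. No other element of $S$ does.

**Part (b).** Take orthonormal vectors $e_1,\dots,e_m,f_0,\dots,f_p$, and call their span the *core*. Let $i(j)$ be the group of coordinate $j$, and put $\kappa=\mu/(2gH)$. Define

$$u_{j,t}=e_j-\frac tH f_{i(j)}\quad(t\in\mathbb Z,\ |t|\le H),\qquad w_\alpha=\kappa f_0+\sum_ja_j(\alpha)e_j\quad(\alpha\in S).$$

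Let $\mathbf P$ project out $u_{1,h_1},\dots,u_{m,h_m}$. We have $w_{\alpha^*}=\kappa f_0+\sum_ja_j(\alpha^*)u_{j,h_j}$, so $\mathbf Pw_{\alpha^*}=\kappa f_0$.

For $\alpha\ne\alpha^*$ choose $i$ with $I_i(\alpha)\ne0$. The vector $Hf_i+\sum_{i(j)=i}h_je_j$ is orthogonal to every $u_{j,h_j}$ and has norm at most $2gH$. Its inner product with $w_\alpha$ is the nonzero integer $I_i(\alpha)$. Thus $\|\mathbf Pw_\alpha\|\ge1/(2gH)$, and

$$|\langle w_\alpha,f_0\rangle|\le\mu\|\mathbf Pw_\alpha\|.\tag{6}$$

The instance for (b) has all $u_{j,t}$ and $w_\alpha$ as variables, the model $\{u_{j,h_j}\}$ of size $g+1$, and the target $f_0$. The partial correlation is $1$ for $w_{\alpha^*}$ and at most $\mu$ for every other variable.

**Part (a).** Now the variables are:

- $\bar u_{j,t}$, which is $u_{j,t}$ plus its own $(1,2)$-ramp, of constant length;
- $\bar w_\alpha$, which is $w_\alpha$ plus one $(\kappa,2mH)$-ramp common to all $\alpha$, of length $O(\sqrt d)$;
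- all coordinate vectors of all ramps.

We plan the following path. For $j=1,\dots,m$, select the ramp coordinates of $\bar u_{j,h_j}$ in order, and then $\bar u_{j,h_j}$ itself. Next select the coordinates of the common ramp in order. Finally select $\bar w_{\alpha^*}$. The length of this path is $k=O(\sqrt d)=O(\sqrt{\log N})$.

Let $z_1,\dots,z_{k-1}$ be the unnormalized Gram–Schmidt vectors of the first $k-1$ planned variables, and let $z_k=f_0$. At a ramp step, $z_t$ is that ramp coordinate. At the step selecting $\bar u_{j,h_j}$, it is $u_{j,h_j}$ with the earlier vectors $u$ projected out. This vector lies in the core and keeps the component $e_j$. Hence $1\le\|z_t\|\le\sqrt2$ for all $t$. Set

$$y=\sum_{t=1}^k\mu^tz_t.$$

This target can be computed without knowing $\alpha^*$.

Suppose the first $t-1$ steps went as planned, and let $\mathbf P_{t-1}$ be the current projection. The residual is $\sum_{i\ge t}\mu^iz_i$, and the sine of its angle with $z_t$ is at most $2\mu$. So the planned variable has partial correlation at least $\sqrt{1-4\mu^2}\ge1-\varepsilon$. Every other $x$ has partial correlation at most $3\mu\le\varepsilon$, provided

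$$|\langle x,z_t\rangle|\le\mu\|\mathbf P_{t-1}x\|\,\|z_t\|.\tag{7}$$

The left side vanishes for variables already selected and for the other ramp coordinates. For the remaining variables $\bar u$ and $\bar w$ there are four cases.

1. If $z_t$ is a coordinate of another ramp, the left side vanishes.
2. Suppose $z_t$ is coordinate $o_l$ of the ramp of $x$. Then $\mathbf P_{t-1}x$ retains the later ramp coordinates. It also retains $e_j$ if $x=\bar u_{j,h_j}$, or $\kappa f_0$ if $x=\bar w_\alpha$. The second inequality of (5) gives (7).
3. If $z_t$ lies in the core and the ramp of $x$ is untouched, the first inequality of (5) gives (7).
4. If $z_t$ lies in the core and the ramp of $x$ has been removed, then $t=k$ and $x=\bar w_\alpha$ with $\alpha\ne\alpha^*$. Now (7) is (6).

We may assume $\varepsilon<1/2$. By induction the procedure follows the plan, the promise holds, and the last step reveals $\alpha^*$.

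**Counting.** In both constructions $n=N^{o(1)}$, and there are at most $N$ variables for large $N$. Pad the collection to size $N$ with copies of a new coordinate vector. The map $x\mapsto(x,-x)$ centers all vectors and preserves angles. All entries are rationals of polylogarithmic length.

There are $O((M/N)\log N)$ indices, built in total time $O(M^{3/2})$. Each receives at most $MN^{\gamma/2}$ queries. The total query time is

$$M^2N^{-\gamma/2+o(1)}=M^{2-\gamma/(8A)+o(1)}.$$

A constant number of repetitions gives success probability $2/3$, contradicting the choice of $C_0$. ∎

## C Proof of Theorem 3

Append $\lambda\mathbf I$ below $\mathbf Z$, calling the result $\tilde{\mathbf Z}$, and append $k$ zeros to $y$ and to every variable. Then $E(B)$ is the ordinary residual norm of the model $(\tilde{\mathbf Z},B)$.

For a set $R$ of variables, let $\mathbf P_R$ project out $R$. Let $W_R$ be the column space of $\mathbf P_R\tilde{\mathbf Z}$, and put $\hat x=\mathbf P_Rx/\|\mathbf P_Rx\|$ when $\mathbf P_Rx\ne0$. Call such an $x$ *close* if $\operatorname{dist}(\hat x,W_R)\le1/2$. We assume $N$ is large.

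The first lemma says that projecting out random variables leaves few close ones. It is a determinant potential argument, related in spirit to preconditioning for random supports [4]. The second uses the region growing method of [2, 15].

**Lemma 5.** *Let $U$ be a nonempty set of variables. Draw $t$ uniformly from $\{0,\dots,S-1\}$ and add $t$ independent uniform elements of $U$ to a given set $R$. The expected fraction of close variables in $U$ is then at most $k\log(2/\lambda)/S$.*

*Proof.* Add $S$ random elements one at a time and follow the volume spanned by the columns of $\mathbf P_R\tilde{\mathbf Z}$. It starts at no more than $2^k$. It never falls below $\lambda^k$, because the appended rows are unchanged.

Adding $x$ multiplies the volume by $\operatorname{dist}(\hat x,W_R)$, or by $1$ if $\mathbf P_Rx=0$. So at most $k\log(2/\lambda)$ of the elements are close when they are added. The probability that element $t+1$ is close equals the expected close fraction after $t$ additions. Average over $t$. ∎

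**Lemma 6.** *Put $\gamma=1/\log\log N$, $K=2+\lceil\gamma^{-2}\rceil$ and $\delta=1/(8K)$. For any set $U$ of at most $N$ points in a metric space one can find, in polynomial time, subsets $U_i$ of diameter at most $1/4$ such that every subset of $U$ of diameter at most $\delta$ lies in some $U_i$, and*

$$\sum_i|U_i|^{1+\gamma}\le2|U|^{1+\gamma}.$$

*Proof.* Pick a remaining point and let $B_j$ be the set of remaining points within $j\delta$ of it. Some $0\le j<K$ satisfies

$$|B_{j+1}|^{1+\gamma}\le2|U|^\gamma|B_j|.$$

Otherwise the numbers $t_j=\log(|U|/|B_j|)$ would satisfy $t_j>1+(1+\gamma)t_{j+1}$ for all $j<K$. That would give $t_0>(1+\gamma)^{K-1}>\log N$, which is impossible.

Output $B_{j+1}$, delete $B_j$, and repeat. The deleted sets partition $U$, which gives the bound on the sum. A set of diameter at most $\delta$ lies in the output produced when its first point is deleted. ∎

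*Proof (of Theorem 3).* Put $S=\lceil k\log(2/\lambda)\log^2N\rceil$, $D=\lceil\log N/\log\log N\rceil$ and $\delta_1=\delta/(2c+2)$.

**The index.** We build a tree of depth $D$. Each node has a set $U$ of variables and a set $R$ inherited from its parent. The root starts with $U=\mathcal X$ and $R=\emptyset$.

At a node of depth less than $D$, enlarge $R$ as in Lemma 5 and discard from $U$ the variables in the span of $R$. Build a near query index on the vectors $\hat x$. Apply Lemma 6 to these vectors to obtain the children. For each $x$, store a pointer to a child containing all $x'\in U$ with $\|\hat x-\hat x'\|\le\delta/2$.

By Lemma 6 the sets at depth $i$ have total size at most $2^iN^{1+\gamma}=N^{1+o(1)}$. This gives the space bound. Every set $R$ has at most $SD=O(\log^3N\log(2/\lambda))$ elements.

**The query.** At each visited node, record $R$ as a candidate. At depth $D$, also record $R\cup\{x\}$ for all $x\in U$. At smaller depths, unless $E(R)=0$, do the following.

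1. Take $W_R$ as the model and $\mathbf P_Ry$ as the target. For all positive multiples $\sigma\le1-\eta$ of $\eta$ and all $q\in G(\delta_1/2)$, make near queries at $\pm q$ with radius $(\sigma+\eta)\ell(q)$. Record $R\cup\{x\}$ for each answer $x$.
2. Take a $(\delta_1/2)$-net of the unit ball of $W_R$. Make a near query of radius $\delta_1$ at each net point, and follow the pointer of each answer.

Return the candidate with the least $E$. Once the tree is fixed, the queries at each node are determined by $y$ and $\mathbf Z$. By a union bound they all succeed with probability at least $1-1/N$.

**Correctness.** Let $x^*$ minimize $E(\{x\})$, and consider a visited node that received $x^*$. If $E(R)=0$, or $x^*$ lies in the span of $R$, or the depth is $D$, then some candidate has value at most $E(\{x^*\})$.

Otherwise suppose first that $\operatorname{dist}(\hat x^*,W_R)\ge\delta_1/2$. Here the score is $s(x)=E(R\cup\{x\})/E(R)$. If $s(x^*)\le1-2\eta$, Lemma 2 shows that step 1 finds $x$ with

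$$s(x)\le c(s(x^*)+2\eta)\le c\,s(x^*)+\varepsilon.$$

If $s(x^*)>1-2\eta$, then $1\le c\,s(x^*)+\varepsilon$, so $R$ itself is good enough. Either way some candidate $B$ satisfies

$$E(B)\le cE(R\cup\{x^*\})+\varepsilon E(R)\le cE(\{x^*\})+\varepsilon E(\emptyset).$$

In the remaining case $\hat x^*$ is within $\delta_1$ of a net point. The answer to that query is within $(c+1)\delta_1=\delta/2$ of $\hat x^*$. Its pointer leads to a visited child containing $x^*$, and we repeat the argument there.

**Time.** A node visits at most $J=(\log\log N)^{O(k)}$ children and makes $N^{o(1)}$ near queries. Hence $O(J^D)=N^{o(1)}$ nodes are visited, and all near queries together cost $O^*(N^\rho)$.

At the parent, every member of a visited child is within $c\delta_1+1/4\le1/2$ of $W_R$, so it is close. The sample drawn at a node is independent of whether that node is visited. By Lemma 5, the expected total size of the visited sets is therefore multiplied at each level by at most $J/\log^2N\le1/\log N$. At depth $D$ it is at most $N/(\log N)^D\le1$, so the final scans also meet the time bound. ∎
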